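# The price of martingale dependence in estimating means of bounded random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many additional samples are needed to estimate a bounded mean, under a mixed absolute and relative error criterion, when independence is weakened to a constant conditional mean. A randomized estimator needs none, while the sample mean needs a fixed percentage more. We prove that the best deterministic estimator needs an additional number of order $\sqrt N\ln N$, where $N$ is the normal approximation sample size, and we find the exact constant. For samples in $[0,1]$ and a margin of absolute error $\varepsilon$, this number is asymptotic to $\frac1{8\varepsilon}\ln\frac1\varepsilon$. We also derive an explicit sample size formula which is valid under dependence and optimal to first order.

**Keywords:** Mean estimation; Mixed error criterion; Martingale; Derandomization; Minimax sample size

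## 1. Introduction

In Monte Carlo methods such as adaptive importance sampling, the distribution of a sample may depend on its predecessors although its mean stays fixed. This leads to the problem of estimating $\mu$ from random variables satisfying
$$a\le X_k\le b,\qquad \mathbb E[X_k\mid X_1,\dots,X_{k-1}]=\mu\qquad\text{almost surely for all }k. \tag{1}$$
Let $\varepsilon>0$ and $\eta\ge0$ be margins of absolute and relative error, let $\delta\in(0,1)$, and put $w(\mu)=\max(\varepsilon,\eta|\mu|)$. An estimator $T$ meets the *mixed criterion* if
$$\mathbb P\{|T-\mu|\ge w(\mu)\}\le\delta \tag{2}$$
for every $\mu$ and every permitted law of the samples. Chen and Chen (2015) gave explicit sample sizes with which the sample mean meets (2) under (1). Their formulae are the same whether or not the samples are independent. It is therefore natural to ask:

*Can independence really be dropped at no cost, and if not, how many samples does it cost?*

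Let $n_{\rm dep}$ be the least sample size at which some deterministic estimator meets (2) under (1). Let $n_{\rm ind}$ be the same quantity when the samples are also independent. Let $n_{\rm ran}$ be the least sample size under (1) when the estimator may use independent random numbers. Our main result is that, as the margins tend to zero in a fixed ratio, $n_{\rm ran}=n_{\rm ind}+O(1/\varepsilon)$, whereas
$$n_{\rm dep}-n_{\rm ind}\sim\frac{\max(\mu_*-a,\;b-\mu_*)}{4\,w(\mu_*)}\,\ln\frac1\varepsilon .$$
Here $\mu_*$ is the least favourable mean, defined in Section 3.

For independent Bernoulli samples, Chen (2007, 2019) gives exact and improved sample sizes for the sample mean, and Bartroff and Chakraborty (2025) compute shortest fixed-width intervals. Under (1), the sharpest available confidence intervals come from betting (Waudby-Smith and Ramdas, 2024; Voráček and Orabona, 2025). The closest work is that of Martinez-Taboada and Ramdas (2026). Their interval is valid under (1), and its random width is asymptotically that of the normal approximation when the data are i.i.d. They also observe that randomization shortens it. Criterion (2) requires the accuracy itself to be guaranteed under dependence. We know of no earlier lower bound separating $n_{\rm dep}$ from $n_{\rm ind}$ or $n_{\rm ran}$.

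Section 2 shows how to remove the randomization from any estimator. Section 3 states the sample size results, Section 4 illustrates them, and Section 5 concludes. The longer proofs are in the Appendices.

## 2. Derandomization by martingales

Take $[a,b]=[0,1]$. Replace each $X_k$ by the outcome $B_k$ of a fresh coin toss with success probability $X_k$. Under (1), the conditional probability of $B_k=1$ given all earlier samples and tosses is $\mu$. Hence the *rounded samples* $B_k$ are i.i.d. Bernoulli variables. This well-known device shows that dependence costs a randomized estimator nothing.

A deterministic estimator must find its randomness in the data. This idea goes back to von Neumann (1951), and Beigi et al. (2017) use stopped martingales to extract randomness from adaptive sources. Under (1), however, the samples may be constant and contain no randomness. We use geometrically increasing stakes, which force a decision in either case.

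**Lemma 1.** *Let $I\subset[0,1]$ be a compact interval and $s:I\to[0,1]$ a non-increasing function. Let $d,M>0$ satisfy $\max(t,1-t)-d\le M$ on $I$. Let $\gamma\in(0,1)$ and $\gamma(1+2d/M)^m\ge1$. Then there are sets $\mathcal U_t\subset[0,1]^m$, decreasing in $t\in I$, such that for all $Y_1,\dots,Y_m$ in $[0,1]$ satisfying (1),*
$$\mathbb P(\mathcal U_t)\le s(t)+\tfrac\gamma2+C_0(\mu-t+d)_+,\qquad \mathbb P(\mathcal U_t^c)\le 1-s(t)+\tfrac\gamma2+C_0(t+d-\mu)_+ ,$$
*where $C_0$ depends only on $d,M,\gamma,m$. Moreover, $\mathcal U_t$ is empty if $s(t)=0$, and $\mathcal U_t^c$ is empty if $s(t)=1$.*

**Proof.** Put $\gamma_k=\gamma(1+2d/M)^k$ and
$$\alpha_k=s(t)+\frac\gamma2+\sum_{i=1}^k\frac{\gamma_{i-1}}M(Y_i-t+d),\qquad \beta_k=1-s(t)+\frac\gamma2+\sum_{i=1}^k\frac{\gamma_{i-1}}M(t+d-Y_i).$$
Then $\alpha_k+\beta_k=1+\gamma_k$, so the first time $\tau\ge0$ with $\max(\alpha_\tau,\beta_\tau)\ge1$ is at most $m$. Let $\mathcal U_t=\{\alpha_\tau\ge1\}$. These sets decrease in $t$, because each $\alpha_k$ is non-increasing in $t$ and each $\beta_k$ is non-decreasing.

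For $k<\tau$, both $\alpha_k$ and $\beta_k$ exceed $\gamma_k$, and their next increments are at least $-\gamma_k$. Thus $\alpha_\tau,\beta_\tau\ge0$. It follows that $\mathbb P(\mathcal U_t)\le\mathbb E\alpha_\tau$ and $\mathbb P(\mathcal U_t^c)\le\mathbb E\beta_\tau$. Optional stopping gives the bounds with $C_0=\sum_{i<m}\gamma_i/M$. If $s(t)\in\{0,1\}$, then $\tau=0$, which gives the last assertion. □

**Theorem 1.** *Let $\widetilde T$ be any randomized estimator based on $n$ samples. Let $0<\varepsilon<b-a$, $\gamma\in(0,1)$ and $m\ge\frac{b-a}{2\varepsilon}\ln\frac1\gamma$. There is a deterministic estimator $T$ based on $n+m$ samples such that, for every law satisfying (1),*
$$\mathbb P\{|T-\mu|\ge u\}\le\mathbb P\{|\widetilde T-\mu|\ge u\}+\gamma\qquad\text{for all }u\ge\varepsilon .$$
*The inequality also holds conditionally on $X_1,\dots,X_n$.*

**Proof.** We may assume that $[a,b]=[0,1]$ and $\widetilde T\in[0,1]$. The function $s(t)=\mathbb P\{\widetilde T\ge t\mid X_1,\dots,X_n\}$ is determined by the data. Apply Lemma 1 to the last $m$ samples, conditionally on the first $n$, with $I=[0,1]$, $d=\varepsilon$ and $M=1-\varepsilon$. This is allowed since $\frac{1+\varepsilon}{1-\varepsilon}\ge e^{2\varepsilon}$. Define
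$$T=\sup\{t\in I:\ \mathcal U_t\text{ occurs}\},\qquad\sup\emptyset=\min I. \tag{3}$$
If $T\ge\mu+u$, then $\mathcal U_t$ occurs for all $t<\mu+u$. If $T\le\mu-u$, then $\mathcal U_t^c$ occurs for all $t>\mu-u$. Let $t\uparrow\mu+u$ in the first bound of Lemma 1, let $t\downarrow\mu-u$ in the second, and add. □

## 3. Sample size formulae

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define $z_\delta$ by $2\Phi(-z_\delta)=\delta$, and write $z=z_\delta$. Our first result involves no asymptotics.

**Theorem 2.** *Let $[a,b]=[0,1]$, $\eta>0$ and $\frac\varepsilon\eta+\frac\varepsilon3<\frac12$ with $\varepsilon<1$. Put $K=\left(\frac1\eta+\frac13\right)\left(\frac1\varepsilon-\frac1\eta-\frac13\right)$. Then, for every $\gamma\in(0,\delta)$,*
$$n_{\rm dep}\le\left\lceil z_{\delta-\gamma}^2K+\frac2\varepsilon\right\rceil+\left\lceil\frac1{2\varepsilon}\ln\frac1\gamma\right\rceil. \tag{4}$$

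The proof is in Appendix A. The corresponding bound of Chen and Chen (2015, Corollary 1) is $2K\ln\frac2\delta$.

We now return to a general interval. Fix $a$, $b$, $\delta$ and $\lambda=\varepsilon/\eta\in(0,\infty]$, and let $\varepsilon\to0$. Put
$$\sigma(\mu)=\sqrt{(\mu-a)(b-\mu)},\qquad D(\mu)=w(\mu)/\sigma(\mu).$$
Since $w$ is convex and $\sigma$ is strictly concave, $D$ has a unique minimizer $\mu_*\in(a,b)$. Write $w_*,\sigma_*,D_*$ for the values at $\mu_*$. The normal approximation suggests the sample size $N=z^2\sigma_*^2/w_*^2$.

The mixed criterion may give $D$ a corner at $\mu_*$. This produces a correction to $N$ which is larger than the price of dependence, so it must be found first. Let $k_+$ and $k_-$ be the absolute values of the right and left derivatives of $\ln D$ at $\mu_*$. Define $V(y)=k_+y$ for $y\ge0$ and $V(y)=k_-|y|$ for $y<0$, and put
$$\mathcal E=\inf\left\{\int_{\mathbb R}(\psi'^2+V\psi^2):\ \int_{\mathbb R}\psi^2=1\right\},\qquad N_1=N-2(2\sigma_*^2)^{1/3}\,\mathcal E\,N^{2/3}.$$
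If $k_+k_-=0$, then $\mathcal E=0$. Otherwise $\mathcal E$ is the least root of $\sum_\pm k_\pm^{1/3}(\mathrm{Ai}'/\mathrm{Ai})(-\mathcal Ek_\pm^{-2/3})=0$, where $\mathrm{Ai}$ is the Airy function.

**Theorem 3.** *Both $n_{\rm ind}$ and $n_{\rm ran}$ equal $N_1+O(1/\varepsilon)$. The same holds if the samples are required to be i.i.d.*

The proof is in Appendix B. The link between second-order minimax estimation and principal eigenvalues is due to Levit (1980). Priors spaced by the interval width appear in Zeytinoglu and Mintz (1984).

We can now state the main result.

**Theorem 4.** *Define $Q=\dfrac{\max(\mu_*-a,\,b-\mu_*)}{4w_*}\ln\dfrac1\varepsilon$. Then*
$$n_{\rm dep}=N_1+(1+o(1))\,Q .$$
*Consequently, $n_{\rm dep}-n_{\rm ind}\sim Q$ and $n_{\rm dep}-n_{\rm ran}\sim Q$.*

The upper bound is proved in Appendix C and the lower bound in Appendix D.

The constant has an informal explanation. Take $[a,b]=[0,1]$ and $\mu_*\le\frac12$. A deterministic rule must commit to an answer when the last $m$ samples all equal $\mu_*$. A source with mean $\mu_*+2w_*$ can produce this sequence with probability about $e^{-2w_*m/(1-\mu_*)}$. On the other hand, $m$ Bernoulli samples separate the two means by about $\varepsilon\sqrt m$ in total variation, which is roughly $\sqrt\varepsilon$ here. The last $m$ samples are of no use until the first quantity falls below the second, and this happens at $m\approx Q$.

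**Corollary 1.** *Let $[a,b]=[0,1]$. If $\lambda<\frac12$, then $n_{\rm dep}-n_{\rm ind}\sim\frac{1-\lambda}{4\varepsilon}\ln\frac1\varepsilon$. If $\lambda\ge\frac12$, and in particular for the absolute error criterion, then*
$$n_{\rm ind}=\frac{z^2}{4\varepsilon^2}+O\!\left(\frac1\varepsilon\right),\qquad n_{\rm dep}=\frac{z^2}{4\varepsilon^2}+\frac{1+o(1)}{8\varepsilon}\ln\frac1\varepsilon .$$

Indeed, $\mu_*=\min(\lambda,\frac12)$ and $w_*=\varepsilon$, and $k_-=0$ when $\lambda\ge\frac12$.

## 4. Illustrations

Table 1 compares (4) with the earlier formula and with the normal approximation.

**Table 1.** Sample sizes to three significant figures ($\delta=0.05$, $\gamma=0.001$).

| $\varepsilon$ | $\eta$ | $2K\ln(2/\delta)$ | Formula (4) | $N$ |
|---|---|---|---|---|
| 0.001 | 0.1 | 75,400 | 45,100 | 38,000 |
| 0.001 | 0.01 | 666,000 | 355,000 | 346,000 |
| 0.0001 | 0.01 | 7,330,000 | 3,900,000 | 3,800,000 |

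With $\gamma=\varepsilon$, formula (4) is $(1+o(1))N$, which is optimal to first order.

No tail inequality for the sample mean can achieve this, by a familiar stopping argument (cf. Peng and Zhou, 2020). Draw samples from $\{a,b\}$ with mean $\mu_*$ until $|\sum_i(X_i-\mu_*)|$ reaches $nw_*$, and let all later samples equal $\mu_*$. The sample mean fails whenever this level is reached by time $n$. By Donsker's theorem it therefore needs at least $(y^2/z^2-o(1))N$ samples, where $y$ is such that Brownian motion leaves $(-y,y)$ by time 1 with probability $\delta$. For $\delta=0.05$, the factor $y^2/z^2$ is about $1.31$.

## 5. Concluding remarks

The cost of replacing independence by (1) depends on the estimator. It is zero with randomization, of order $N$ for the sample mean, and asymptotic to $Q\asymp\sqrt N\ln N$ for the best deterministic estimator. The effect requires samples with interior values, since a $\{a,b\}$-valued sequence satisfying (1) is automatically i.i.d. Theorem 4 is asymptotic, so the explicit bounds of Theorems 1 and 2 are the ones to use in planning an experiment.

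## Appendix A. Proof of Theorem 2

Let $n=\lceil z_{\delta-\gamma}^2K+2/\varepsilon\rceil$, and let $S$ be the sum of $n$ rounded samples. By Theorem 1, it suffices to show that $\mathbb P\{|S/n-\mu|\ge w\}\le\delta-\gamma$, where $w=w(\mu)$. We may assume $0<\mu<1$.

Let $\mathrm{kl}$ be the binary relative entropy. Zubkov and Serov (2013) proved that, for $1\le k<n$,
$$\mathbb P\{S\le k-1\}\le\Phi\Big(\operatorname{sgn}(\tfrac kn-\mu)\sqrt{2n\,\mathrm{kl}(\tfrac kn,\mu)}\Big)\le\mathbb P\{S\le k\}.$$
Put $\theta=1-1/(n\varepsilon)$, so that $0<\theta w\le w-1/n$. Each tail $\mathbb P\{\pm(S/n-\mu)\ge w\}$ is then either zero or at most $\Phi(-\sqrt{2n\,\mathrm{kl}(\mu\pm\theta w,\mu)})$. By Massart (1990),
$$2\,\mathrm{kl}(\mu\pm\theta w,\mu)\ge\frac{\theta^2w^2}{x(1-x)},\qquad x=\mu\pm\theta w/3 .$$
Let $\lambda'=\varepsilon/\eta+\varepsilon/3<\frac12$. Then $K=\lambda'(1-\lambda')/\varepsilon^2$ and $x\le\lambda'w/\varepsilon$. If $x\le\lambda'$, then $x(1-x)/w^2\le K$ because $w\ge\varepsilon$. If $x>\lambda'$, then $x(1-x)/w^2\le(\lambda'/\varepsilon)^2(1-x)/x\le K$. Since $n\theta^2\ge n-2/\varepsilon\ge z_{\delta-\gamma}^2K$, each tail is at most $(\delta-\gamma)/2$. □

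## Appendix B. Proof of Theorem 3

The following conventions apply in Appendices B–D. After an affine change of variable, $[a,b]=[0,1]$, $\mu_*\le\frac12$ and $w=\varepsilon w_0$, where $w_0\ge1$ is a fixed convex piecewise linear function. Put
$$\Lambda=\ln(1/\varepsilon),\qquad \ell=(2\sigma_*^2/N)^{1/3}\asymp\varepsilon^{2/3},\qquad\text{so that } N_1=N(1-2\ell\mathcal E).$$
We always assume $|n-N_1|\le4\Lambda/\varepsilon$, and we write
$$\delta_n=\delta-z\phi(z)(n-N_1)/N .$$
All estimates hold for small $\varepsilon$, uniformly in such $n$. The letters $c,C$ denote positive constants, and $\widetilde O$ suppresses powers of $\Lambda$. The law of i.i.d. Bernoulli variables with mean $p$ is $P_p$, with expectation $E_p$. Since samples can be discarded, a lower bound on a sample size follows once a single size is shown to be insufficient.

We call $k_+k_->0$ the *corner case* and $k_+k_-=0$ the *flat case*. The function $w/D_*-\sigma$ does not depend on $\varepsilon$, is strongly convex, and has minimum $0$ at $\mu_*$. Hence, with $u=\mu-\mu_*$,
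$$D(\mu)/D_*\ge1+cu^2\ \text{ on }(0,1),\qquad D(\mu)/D_*=1+V(u)+O(u^2)\ \text{ near }\mu_*. \tag{5}$$
In the corner case we also have $D(\mu)/D_*\ge1+c|u|$.

In the corner case, $\mathcal E$ is attained by a positive $C^2$ function $\psi$. On each half-line it is a multiple of $\mathrm{Ai}(k_\pm^{1/3}|y|-\mathcal Ek_\pm^{-2/3})$. The Airy equation and its standard asymptotics give
$$\psi''=(V-\mathcal E)\psi,\qquad\psi\le Ce^{-|y|},\qquad|\psi'|\le C(1+|y|)\psi. \tag{6}$$

**Lemma 2.** *There is a continuous increasing function $f(t)=t+o(\varepsilon)$, uniformly on $\mathbb R$, such that $x_\pm=\pm\sqrt n\,[f(\mu\pm w(\mu))-\mu]/\sigma(\mu)$ satisfy*
$$\Phi(-x_+)+\Phi(-x_-)\le\delta_n-c(\mu-\mu_*)^2+C\varepsilon\qquad\text{for all }\mu\in(0,1).$$

**Proof.** Let $g=\psi'/(\psi+\varepsilon)$ in the corner case and $g=0$ in the flat case. In the corner case, $g'+g^2=(V-\mathcal E)\psi/(\psi+\varepsilon)$, and $\psi$ is bounded away from zero on $\{V\le\mathcal E\}$. So in both cases
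$$g'+g^2\le V-\mathcal E+C\varepsilon. \tag{7}$$
By (6), $(1+|y|)^k\psi/(\psi+\varepsilon)=O(\Lambda^k)$ for each fixed $k$. Hence $g$, $g'$ and the Lipschitz constant of $g'$ are $\widetilde O(1)$. Define
$$f(t)=t-\ell^2g\big((t-\mu_*)/\ell\big).$$
Then $f(t)-t=o(\varepsilon)$ and $f'=1+o(1)$. Write $u=\mu-\mu_*$ and $\zeta=\sqrt nD(\mu)$.

First let $|u|\le\sqrt\varepsilon$. By (5),
$$\zeta=z\Big(1+\frac{n-N}{2N}+V(u)\Big)+O(\varepsilon). \tag{8}$$
Let a bar denote the average over the interval with endpoints $(u\pm w(\mu))/\ell$, whose length is $O(\varepsilon^{1/3})$. Let $\hat g$ be the mean of the values of $g$ at the two endpoints, so that $\hat g=\bar g+\widetilde O(\varepsilon^{2/3})$. Then $x_\pm=x\mp s$, where
$$x=\zeta(1-\ell\,\overline{g'}),\qquad s=\sqrt n\,\ell^2\hat g/\sigma(\mu)=\widetilde O(\varepsilon^{1/3}),\qquad s^2/2=\ell\bar g^2+O(\varepsilon).$$
Taylor's formula gives
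$$\Phi(-x+s)+\Phi(-x-s)=2\Phi\big(-x(1-s^2/2)\big)+O(s^4).$$
By Jensen's inequality and (7), $\ell(\overline{g'}+\bar g^2)\le V(u)-\ell\mathcal E+C\varepsilon$. Together with (8), this yields
$$x(1-s^2/2)\ge z\Big(1+\frac{n-N_1}{2N}\Big)-C\varepsilon .$$
The assertion follows, since $u^2\le\varepsilon$.

Now let $|u|>\sqrt\varepsilon$. The relevant arguments of $g$ have modulus at least $c\varepsilon^{-1/6}$, so $x_\pm=\zeta(1+O(\varepsilon))$ by (6). In the flat case $N_1=N$ and (5) applies. In the corner case $D/D_*\ge1+c|u|$ and $\ell=o(|u|)$. In either case
$$x_\pm\ge z\Big(1+\frac{n-N_1}{2N}+cu^2\Big)-C\varepsilon,$$
and the assertion follows again. □

We next construct a prior. Put $\mu_0=\mu_*$ and define $\mu_j$ for $|j|\le2\varepsilon^{-1/2}$ by
$$\mu_{j+1}-\mu_j=w(\mu_j)+w(\mu_{j+1}).$$
The intervals $(\mu_j-w(\mu_j),\mu_j+w(\mu_j))$ are disjoint. Moreover, $\mu_j=\mu_*+2w_*j+O(\varepsilon)$, and the second differences of $\mu_j$ are $O(\varepsilon^2)$. Define probabilities $\nu_j$ as follows, with $\nu_j=0$ outside the stated range.

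- In the corner case, put $\omega=2w_*/\ell$ and take $\nu_j\propto\psi(j\omega)^2$ for $|j\omega|\le\Lambda$.
- In the flat case, take $\nu_j\propto\sin^2(\pi j\sqrt\varepsilon)$ for $0<|j|<\varepsilon^{-1/2}$, with $j$ restricted to one side on which $V=0$.

In both cases the second differences of $\ln\nu_j$ on the support are at most $o(1)$, by (6) or by concavity. Also,
$$\sum_j\nu_jV(\mu_j-\mu_*)+\frac1{2z^2}\sum_j\big(\sqrt{\nu_{j+1}}-\sqrt{\nu_j}\big)^2=\ell\mathcal E+O(\varepsilon). \tag{9}$$
In the flat case, the first sum vanishes and the second is $O(\varepsilon)$. In the corner case, $\omega^2/(2z^2)=\ell$, so approximating integrals by Riemann sums shows that the left side is $\ell\,[\int(V\psi^2+\psi'^2)+O(\omega)]+O(\varepsilon)$. Since $\ell\omega=O(\varepsilon)$, this gives (9).

**Lemma 3.** *For $x\in\{0,1\}^n$, put $u_j(x)=\nu_jP_{\mu_j}(x)$. Then $\sum_x\max_ju_j(x)\le1-\delta_n+C\varepsilon$.*

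**Proof.** We first show that, for $p,q\ge0$, $\zeta>0$ and all $s$,
$$p\,\Phi(-\zeta+s)+q\,\Phi(-\zeta-s)\ge(p+q)\Phi(-\zeta)-\frac{\phi(\zeta)}\zeta(\sqrt p-\sqrt q)^2. \tag{10}$$
By homogeneity and continuity, we may take $p=e^y$ and $q=e^{-y}$. The minimum $F(y)$ of the left side is attained at $s=-y/\zeta$. Differentiation gives $F'(0)=0$ and
$$F''=F-\frac{2\phi(\zeta)}\zeta e^{-y^2/(2\zeta^2)}\ge F-\frac{2\phi(\zeta)}\zeta .$$
By variation of constants, $F(y)\ge2\Phi(-\zeta)\cosh y-\frac{2\phi(\zeta)}\zeta(\cosh y-1)$. This is (10).

For any nonnegative sequence, $\sum_ju_j-\max_ju_j\ge\sum_j\min(u_j,u_{j+1})$. The quantity $\sum_x\min(u_j,u_{j+1})$ is the weighted error of a test which thresholds $\sum_i x_i$. By the Berry–Esseen theorem, it differs by $O(\varepsilon)(\nu_j+\nu_{j+1})$ from the left side of (10), for some $s$, with $p=\nu_j$, $q=\nu_{j+1}$ and $\zeta=\sqrt nD(\mu_j)$. Expansion (8) holds at each $\mu_j$. Summing over $j$ and using (9), we obtain
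$$1-\sum_x\max_ju_j(x)\ge\delta-2z\phi(z)\Big(\frac{n-N}{2N}+\ell\mathcal E\Big)-C\varepsilon=\delta_n-C\varepsilon .\qquad\square$$

We can now prove Theorem 3. For independent samples, use the estimator $f^{-1}(\overline X_n)$, and let $\bar v\le\sigma^2(\mu)$ be their average variance. An error requires $|\overline X_n-\mu|\ge\varepsilon/2$. If $\bar v$ is below a sufficiently small constant, Chebyshev's inequality bounds the error probability by $\delta/2$. Otherwise, the Berry–Esseen theorem and Lemma 2 bound it by $\delta_n+C\varepsilon$. Hence $n_{\rm ind}\le N_1+O(1/\varepsilon)$. Rounding gives $n_{\rm ran}\le n_{\rm ind}$.

Conversely, an estimate can be acceptable for at most one $\mu_j$. So any estimator meeting (2) for i.i.d. Bernoulli samples, randomized or not, satisfies $1-\delta\le\sum_x\max_ju_j(x)$. By Lemma 3, this fails for $n=\lfloor N_1-C'/\varepsilon\rfloor$ when $C'$ is large. □

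## Appendix C. Proof of the upper bound in Theorem 4

We use three consecutive blocks of samples, of lengths $n$, $L$ and $m$. The first defines a randomized estimator. The second removes most of the randomization while still contributing information about $\mu$. The third removes the rest by Lemma 1. The stakes in the second block are a truncated form of the Gaussian stakes of Martinez-Taboada and Ramdas (2026), to which we add a geometrically growing term.

Fix $R>0$. Let $W$ be a standard normal variable conditioned on $|W|\le R$, and let $v$ be its variance. With $Z=2\Phi(R)-1$, define
$$J(s)=\big[\phi\big(\Phi^{-1}(\Phi(-R)+Zs)\big)-\phi(R)\big]/Z .$$
This function is smooth and concave near $[0,1]$, with $J(0)=J(1)=0$ and $J(1-s)=J(s)$. Direct calculation gives
$$J|J''|\le1-e^{-R^2/2}\ \text{ on }[0,1],\qquad J(\mathbb P\{W\ge u\})=\mathbb E[W;\,W\ge u]\ \text{ for all }u. \tag{11}$$

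Put
$$r=\varepsilon^{1/4},\quad I=[\mu_*-4r,\mu_*+4r],\quad d=(1-r)\min_Iw,\quad M=1-\mu_*+4r,\quad\gamma=\sqrt\varepsilon/\Lambda .$$
Let $m$ be the least integer with $\gamma(1+2d/M)^m\ge1$. Then $m\sim Q$. Let $L=\lceil2\Lambda/\varepsilon\rceil$, and for $0\le k\le L$ define
$$H_k=\sqrt{L-k+1/\varepsilon},\quad A_k=H_k-H_L,\quad e_k=\gamma(1+d/2)^{k-L},\quad G_k(s)=s-\frac{dA_k}{\sigma_*}J(s).$$
Note that $A_0^2\sim L$, $\gamma A_0\to0$, $dA_0\to0$ and $e_0\le\varepsilon$. Each $G_k$ is convex, and $0\le G_k(s)\le s$ on $[0,1]$.

**Lemma 4.** *Let $s_0:I\to[0,1]$ be continuous and non-increasing. There is a deterministic function $T$ of $Y_1,\dots,Y_{L+m}$ such that, under (1) with $|\mu-\mu_*|\le3r$ and $w=w(\mu)$,*
$$\mathbb P\{|T-\mu|\ge w\}\le G_0\big(s_0(\mu+w)\big)+G_0\big(1-s_0(\mu-w)\big)+2\varepsilon .$$

**Proof.** For $t\in I$, define $s_k=s_k(t)$ recursively for $k\le L$. If $s_k\in\{0,1\}$, put $s_{k+1}=s_k$. Otherwise, let $s_{k+1}$ be the point of $[0,1]$ nearest to
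$$y=s_k+\kappa_k(s_k)(Y_{k+1}-t),\qquad\text{where }\ \kappa_k(s)=\frac{J(s)}{\sigma_*H_k}+e_k .$$
Since $\kappa_k\ge0$ and $|\kappa_k'|=O(\sqrt\varepsilon)$, the update is non-decreasing in $s_k$ and non-increasing in $t$. Hence $s_L$ is non-increasing in $t$. Apply Lemma 1 to $s_L$ and the last $m$ samples, and define $T$ by (3).

Fix $t\in I$ with $t\ge\mu+d$. We claim that
$$\Pi_k=G_k(s_k)+e_k\mathbf 1\{0<s_k<1\}$$
is a supermartingale. Only the case $s=s_k\in(0,1)$ needs checking. We have $y\ge-e_k$, because $J(s)/(\sigma_*H_k)\le s$. Also $J\le0$ just outside $[0,1]$. Therefore
$$\Pi_{k+1}\le G_{k+1}(y)+e_{k+1},$$
whether or not $y$ lies in $(0,1)$.

Write $\kappa=\kappa_k(s)=o(1)$, and let $\mathbb E_k$ denote expectation given $Y_1,\dots,Y_k$. Uniformly in $k$, $s$, $t$ and the law of the samples,
$$G_{k+1}'=1+o(1),\qquad\mathbb E_k(Y_{k+1}-t)^2\le\sigma_*^2+o(1),\qquad\sigma_*\kappa A_{k+1}\le J(s)+o(1).$$
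Taylor's formula and (11) now give
$$\mathbb E_kG_{k+1}(y)-G_{k+1}(s)\le-d\kappa+\tfrac12d\kappa\big(1-e^{-R^2/2}\big)+o(d\kappa).$$
Furthermore,
$$G_{k+1}(s)-G_k(s)=\big(\tfrac12+o(1)\big)d(\kappa-e_k),\qquad e_{k+1}-e_k=\tfrac12de_k .$$
Adding these three relations yields $\mathbb E_k\Pi_{k+1}-\Pi_k\le-d\kappa\,(\frac12e^{-R^2/2}-o(1))\le0$, as claimed.

By Lemma 1, including its last assertion, $\mathbb P(\mathcal U_t\mid Y_1,\dots,Y_L)\le\Pi_L$. Hence $\mathbb P(\mathcal U_t)\le G_0(s_0(t))+\varepsilon$. The recursion is unchanged when $(Y,t,s)$ is replaced by $(1-Y,1-t,1-s)$. So the same argument gives $\mathbb P(\mathcal U_t^c)\le G_0(1-s_0(t))+\varepsilon$ for $t\le\mu-d$. Since $d<w$, we may let $t\uparrow\mu+w$ and $t\downarrow\mu-w$, as in the proof of Theorem 1. □

Now fix $\theta\in(0,1)$ and put $n=\lceil N_1-vL+\theta\Lambda/\varepsilon\rceil$. Let $S$ be the sum of the first $n$ rounded samples. With $W$ independent of everything else, define
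$$\widetilde T=f^{-1}\Big(\frac{S+\sigma_*A_0W}n\Big),\qquad s_0(t)=\mathbb P\{\widetilde T\ge t\mid X_1,\dots,X_n\}.$$
If $|\overline X_n-\mu_*|\le2r$, obtain $T$ from Lemma 4. Otherwise obtain it from Theorem 1, with $\varepsilon$ in place of $\gamma$, which needs fewer than $L$ further samples. Thus $T$ is a deterministic function of $n+L+m$ samples.

Let $\xi=A_0/\sqrt n$, so that $\xi^2\sim L/N\asymp\varepsilon\Lambda$. When $\sigma(\mu)$ is bounded away from zero, the Berry–Esseen theorem gives
$$p_\pm(W):=\mathbb P\{\pm(\widetilde T-\mu)\ge w\mid W\}=\Phi\Big(-x_\pm\pm\frac{\sigma_*}{\sigma(\mu)}\xi W\Big)+O(\varepsilon). \tag{12}$$

*Case (i): $|\mu-\mu_*|>r$.* If $|\mu-\mu_*|>3r$, the Azuma–Hoeffding inequality shows that Lemma 4 is invoked with probability at most $2e^{-2nr^2}\le\varepsilon$. If $|\mu-\mu_*|\le3r$, Lemma 4 applies and $G_0(s)\le s$. In both situations,
$$\mathbb P\{|T-\mu|\ge w\}\le\mathbb P\{|\widetilde T-\mu|\ge w\}+O(\varepsilon).$$
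An error of $\widetilde T$ requires $|S/n-\mu|\ge\varepsilon/2$. If $\sigma(\mu)$ is below a small constant, this has probability at most $\delta/2$ by Chebyshev's inequality. Otherwise (12), $\mathbb EW=0$ and Lemma 2 bound the right side by $\delta-cr^2+O(\varepsilon\Lambda)$, which is less than $\delta$.

*Case (ii): $|\mu-\mu_*|\le r$.* Lemma 4 is invoked except with probability at most $\varepsilon$. Apply Jensen's inequality to $G_0$, conditioning on $S$, and then use the second identity in (11). This gives
$$\mathbb P\{|T-\mu|\ge w\}\le\sum_\pm\mathbb E\Big[\Big(1\mp\frac{dA_0}{\sigma_*}W\Big)p_\pm(W)\Big]+O(\varepsilon).$$
Here $x_\pm\to z$, $\sigma(\mu)\to\sigma_*$ and $dA_0/\sigma_*\sim z\xi$, uniformly in $\mu$. Expanding (12) to second order, each summand equals
$$\Phi(-x_\pm)-\big(\tfrac12+o(1)\big)z\phi(z)v\xi^2 .$$
By Lemma 2, the error probability is at most
$$\delta_n-(1+o(1))z\phi(z)\frac{vL}N=\delta-(\theta+o(1))z\phi(z)\frac\Lambda{\varepsilon N}<\delta .$$

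Thus $T$ meets (2), and
$$n_{\rm dep}\le n+L+m=N_1+Q+\big(2(1-v)+\theta+o(1)\big)\Lambda/\varepsilon .$$
Since $Q\asymp\Lambda/\varepsilon$ and $v\to1$ as $R\to\infty$, taking $R$ large and $\theta$ small proves the upper bound. □

## Appendix D. Proof of the lower bound in Theorem 4

Fix $\theta\in(0,1)$ and put
$$m=\lfloor(1-\theta)Q\rfloor,\qquad\rho=\sqrt\varepsilon\,\Lambda^4,\qquad\chi=\varepsilon^{1/2-\theta/4}.$$
Note that $\rho=o(\chi)$. Suppose that $p,q=\mu_*+o(1)$, $|p-q|\le\varepsilon\Lambda^2$ and $k\le m$. Then every function $F:\{0,1\}^k\to[0,1]$ satisfies
$$E_qF\le(1+\rho)E_pF+\varepsilon^2. \tag{13}$$
Indeed, under $P_q$ the log likelihood ratio is a sum of at most $\Lambda/\varepsilon$ independent terms, each of size $O(\varepsilon\Lambda^2)$ and mean $O(\varepsilon^2\Lambda^4)$. By Hoeffding's inequality, it exceeds $\ln(1+\rho)$ with probability at most $e^{-c\Lambda^3}\le\varepsilon^2$.

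For $\mathcal A\subset[0,1]^m$, let $\underline P_\mu(\mathcal A)$ be the infimum of its probability over all finitely supported laws satisfying (1) with mean $\mu$. The next lemma says that, up to $O(\varepsilon)$, a deterministic test based on $m$ samples does no better than guessing.

**Lemma 5.** *Let $p=\mu_j$ and $q=\mu_{j+1}$. For disjoint sets $\mathcal A,\mathcal A'\subset[0,1]^m$, put $h=\underline P_p(\mathcal A)$ and $h'=\underline P_q(\mathcal A')$. Then*
$$h+h'+\chi\min(h,h')\le1+C\varepsilon .$$

**Proof.** We may assume that $h>0$ and $\mathcal A'=\mathcal A^c$. We begin with the standard superhedging construction (cf. Shafer and Vovk, 2001). There are nonnegative functions $\alpha_k,\beta_k$ on $[0,1]^k$ such that:

- $\alpha_0=1-h$, $\ \beta_0=1-h'$, $\ \alpha_m\ge\mathbf 1_{\mathcal A^c}$ and $\beta_m\ge\mathbf 1_{\mathcal A}$;
- $\alpha_{k+1}(y,x)$ and $\beta_{k+1}(y,x)$ are affine in the last coordinate $x$;
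- $\alpha_{k+1}(y,p)=\alpha_k(y)$ and $\beta_{k+1}(y,q)=\beta_k(y)$.

To construct them, let $a_k(y)$ be the supremum of the probability of $\mathcal A^c$ over finitely supported continuations of $y$ with conditional mean $p$. The least concave majorant of $a_{k+1}(y,\cdot)$ is at most $a_k(y)$ at $p$. Given $\alpha_k(y)\ge a_k(y)$, take a supporting line of this majorant at $p$, and raise it until its value at $p$ is $\alpha_k(y)$. This defines $\alpha_{k+1}(y,\cdot)\ge a_{k+1}(y,\cdot)$. The construction of $\beta$ is the same.

Continuing any history with Bernoulli samples and using (13), we find that
$$\Delta_k:=(1+\rho)\alpha_k+\beta_k-1+\varepsilon^2\ge0\qquad\text{on }[0,1]^k. \tag{14}$$

Next, put $\Gamma=\big(\frac{1-q}{1-p}\big)^m=\varepsilon^{(1-\theta)/2+o(1)}$, so that $\chi=o(\Gamma)$. We claim that
$$\alpha_k(y)<1\quad\Longrightarrow\quad\beta_k(y)\ge\Gamma. \tag{15}$$
Continue $y$ by $p,p,\dots,p$. This leaves $\alpha$ unchanged, so the completed sequence lies in $\mathcal A$, and $\beta_m\ge1$ there. A nonnegative affine function on $[0,1]$ has a value at $q$ which is at least $\frac{1-q}{1-p}$ times its value at $p$. Applying this at each step gives (15).

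Now run the processes on Bernoulli samples. Let $\tau$ be the first $k<m$ at which the history $y$ satisfies $\max_{x\in[0,1]}\alpha_{k+1}(y,x)\ge1$. Put $\tau=m$ if there is no such $k$. Since $\alpha_0<1$, we have $\alpha_\tau<1$. On $\{\tau=m\}$ the sequence lies in $\mathcal A$, so $P_q\{\tau<m\}\ge h'$.

Suppose that $\tau=k<m$. The affine function $\alpha_{k+1}(y,\cdot)$ is less than 1 at $p$ and equals 1 at some $x_0\in[0,1]$. Apply (15) at points between $p$ and $x_0$, and let them tend to $x_0$. This gives $\beta_{k+1}(y,x_0)\ge\Gamma$, and hence $\Delta_{k+1}(y,x_0)\ge\Gamma$. By (14), $\Delta_{k+1}(y,\cdot)$ is a nonnegative affine function, so
$$\Delta_{k+1}(y,q)\ge\min(q,1-q)\,\Gamma .$$
Also, $\alpha_{k+1}(y,q)\le\frac qp\alpha_k(y)\le\alpha_k(y)+C\varepsilon$ and $\beta_{k+1}(y,q)=\beta_k(y)$. We conclude that
$$\Delta_\tau\ge c\,\Gamma\,\mathbf 1\{\tau<m\}-C\varepsilon .$$

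By optional stopping and (13), $E_q\beta_\tau=1-h'$ and $E_q\alpha_\tau\le(1+\rho)(1-h)+\varepsilon^2$. Taking $E_q$ in the last display gives
$$(1+c\Gamma)h'\le(1+\rho)^2(1-h)+C\varepsilon .$$
Since $\rho$ and $\chi$ are $o(\Gamma)$, it follows that $h+(1+\chi)h'\le1+C\varepsilon$. □

**Lemma 6.** *Let $x\in\{0,1\}^n$ have average $\bar x$ with $|\bar x-\mu_*|\le\varepsilon^{1/4}$. Let the sets $\mathcal A_j\subset[0,1]^m$ be disjoint, and put $h_j=\underline P_{\mu_j}(\mathcal A_j)$. Then*
$$\sum_ju_j(x)h_j\le(1+C\varepsilon)\max_ju_j(x).$$

**Proof.** The function $\mu\mapsto\bar x\ln\mu+(1-\bar x)\ln(1-\mu)$ has derivative $o(1)$ and second derivative $-\sigma_*^{-2}+o(1)$ on the range of the $\mu_j$. By the properties of $\mu_j$ and $\nu_j$ in Appendix B, the second differences of $\ln u_j$ on the support of $\nu$ are therefore at most $-4z^2+o(1)$.

Let $u^*=\max_ju_j$. Let $\{i,i'\}$ consist of a maximizing index and its neighbour with the larger $u_j$, labelled so that $h_i\ge h_{i'}$. By the concavity just shown, every other index has $u_j\le(1-c)u^*$, and $\sum_{|j-i|>\Lambda}u_j\le\varepsilon u^*$. Let $\Sigma$ be the sum of $h_j$ over $j\notin\{i,i'\}$ with $|j-i|\le\Lambda$. Then
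$$\sum_ju_jh_j\le u^*\big[h_i+h_{i'}+(1-c)\Sigma+\varepsilon\big]. \tag{16}$$

For $|j-i|\le\Lambda$, (13) gives $h_j\le(1+\rho)P_{\mu_i}(\mathcal A_j)+\varepsilon^2$. Also $h_i\le P_{\mu_i}(\mathcal A_i)$. Since the sets are disjoint,
$$h_i+(1-\rho)(h_{i'}+\Sigma)\le1+\varepsilon .$$
By Lemma 5,
$$h_i+(1+\chi)h_{i'}\le1+C\varepsilon .$$
Average these two inequalities with weights $\chi/(\chi+\rho)$ and $\rho/(\chi+\rho)$. The result is $h_i+h_{i'}+(1-o(1))\Sigma\le1+C\varepsilon$. Substituting into (16) proves the lemma. □

Suppose now that a deterministic estimator $T$ based on $n+m$ samples meets (2) under (1). For $x\in\{0,1\}^n$, define the disjoint sets
$$\mathcal A_j(x)=\{y\in[0,1]^m:\ |T(x,y)-\mu_j|<w(\mu_j)\},$$
and put $h_j(x)=\underline P_{\mu_j}(\mathcal A_j(x))$. Condition (1) allows us to draw $x$ from $P_{\mu_j}$ and then to continue with a law which nearly attains $h_j(x)$. Hence $\sum_xP_{\mu_j}(x)h_j(x)\ge1-\delta$ for every $j$.

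Average this inequality with weights $\nu_j$. By Hoeffding's inequality, the vectors $x$ not covered by Lemma 6 contribute at most $\varepsilon$. Lemmas 6 and 3 then give
$$1-\delta\le\sum_x\max_ju_j(x)+C\varepsilon\le1-\delta_n+C\varepsilon .$$
This fails for $n=\lfloor N_1-C'/\varepsilon\rfloor$ when $C'$ is large. Therefore
$$n_{\rm dep}\ge N_1+(1-\theta)Q-O(1/\varepsilon).$$
Since $\theta$ is arbitrary, the lower bound follows. Together with Appendix C and Theorem 3, this proves Theorem 4. □
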